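\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{An Elementary Proof of the Consistency of Online Sparse Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Cheng, Cui and Xu on online sparse sliced inverse regression (OSSIR) says that the method recovers the central subspace almost surely. Their argument rests on the Kushner--Clark theorem, an ODE analysis of candid covariance-free incremental PCA (CCIPCA), a regret bound for the truncated gradient, and the consistency of Lasso-SIR for Gaussian covariates. We give a self-contained proof that uses none of these. Its only probabilistic limit theorem is the strong law of large numbers. CCIPCA is handled by a scalar inequality and a comparison of volumes, and the truncated gradient is treated as a perturbed linear recursion. The proof covers any number of directions and any nonzero starting vectors, and it identifies the limit of the estimator. Normality is relaxed to the linearity condition, a density and finite second moments.
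\end{abstract}
\end{frontmatter}

\section{Introduction}

Sufficient dimension reduction looks for a matrix $B\in\R^{p\times d}$ of rank $d$ such that a response $y\in\R$ and covariates $x\in\R^p$ satisfy
\begin{equation}\label{model}
y\indep x\mid B^Tx .
\end{equation}
The target is the smallest such column space $\col(B)$, called the central subspace. Li \cite{Li} estimated it by sliced inverse regression (SIR). For sparse $B$, Lin, Zhao and Liu \cite{LZL19} introduced Lasso-SIR, which builds an artificial response from the leading eigenvectors of a kernel matrix and regresses it on $x$ with an $L_1$ penalty.

For data streams, Cai, Li and Zhu \cite{CLZ} developed online versions of SIR. Cheng, Cui and Xu \cite{CCX} then gave an online version of Lasso-SIR, called OSSIR. It tracks the eigenvectors by CCIPCA \cite{WZH} and replaces the lasso by the truncated gradient \cite{LLZ}. Their main result, Theorem 4, is the almost sure convergence of the estimated subspace to $\col(B)$. It is deduced from their Theorem 3, on the convergence of CCIPCA.

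The only earlier argument we know for these theorems is the original one. It treats the first CCIPCA direction by the Kushner--Clark theorem \cite{KC} and a summability lemma from \cite{CLZ}, and refers to \cite{ZW} for the limiting ODE and the other directions. It then compares OSSIR with two batch lasso estimators, using the regret bound of \cite{LLZ} and the consistency theorem of \cite{LZL19}.

In this article we work directly with the two recursions, which allows two simplifications. First, the kernel matrix has rank exactly $d$, so the order in which CCIPCA finds the eigenvectors does not matter. We need only exclude convergence to the null space. Along such an orbit the recursion expands volume faster than any power of $t$, whereas orbits grow at most linearly. Hence these orbits form a null set, and a rank computation shows that the algorithm misses it. Second, truncation moves each coefficient by an amount negligible compared with the learning rate. The regression step is therefore a linear recursion, and no batch estimator is needed.

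Several ingredients have precedents. Monnez and Skiredj \cite{MS} studied Oja-type processes driven by convergent matrices. Avoidance of unstable points from almost every start is usually proved with center-stable manifolds or sets \cite{LSJR,MB}, and volume expansion has been used for learning dynamics in games \cite{CP}. Obtaining a density from a rank condition is a standard idea from control theory \cite[Chapter 7]{MT}. Lemma \ref{linear} is a version of known results on linear stochastic approximation \cite{Kou,KS}. We prove everything we need of this kind.

Section 2 recalls the algorithm, Section 3 states the conditions and theorems, and Section 4 concludes. The proofs are in the Appendix.

\section{Sparse Online Sliced Inverse Regression}

Throughout, $p$ is fixed. As in \cite{CCX}, we take $Ex=0$. We also assume that $E(x\mid B^Tx)$ is linear in $B^Tx$, which holds for the elliptical distributions considered there. Put $\Sigma=\operatorname{cov}(x)$, $m(y)=E(x\mid y)$ and $\Gamma=\operatorname{cov}(m(y))$. Then $m(y)\in\Sigma\col(B)$ almost surely \cite[Theorem 3.1]{Li}. When $\Gamma$ has $d$ positive eigenvalues, this gives the basic identity of SIR,
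\begin{equation}\label{sir}
\col(\Gamma)=\Sigma\col(B).
\end{equation}

Partition $\R$ into slices $I_1,\dots,I_H$ of positive probability. Let $e_t\in\{0,1\}^H$ indicate the slice containing $y_t$; we call it the label at time $t$. With bars denoting sample means, define
\begin{equation}\label{kernel}
S_t=\sum_{i\le t}x_ie_i^T,\qquad
M_t=\frac1t\sum_{i\le t}(x_i-\bar x_t)e_i^T=\frac1tS_t(I-\mathbf 1\bar e_t^T),\qquad
A_t=M_tM_t^T .
\end{equation}
The population versions are $M=E(xe^T)$ and $A=MM^T$. In the notation of \cite{CCX}, $M_t$ is $\hat d_t$ and the kernel matrix is $D=A/H$. The matrices $M$, $D$ and $\Gamma_H=H^{-1}\sum_hE(x\mid y\in I_h)E(x\mid y\in I_h)^T$ have the same column space.

The algorithm starts from a batch of $t_0$ observations. If the slices are chosen from that batch, all conditions and statements are understood conditionally on it.

\subsection{Update for the Artificial Response Variable}

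For $w\ne0$ let $Q(w)=I-ww^T/\|w\|^2$. Given a positive semidefinite input $X$ and a matrix $W=(w_1,\dots,w_d)$ with nonzero columns, define $T_XW=(w_1^+,\dots,w_d^+)$ by
\begin{equation}\label{step}
X^{(1)}=X,\qquad w_j^+=w_j+X^{(j)}\frac{w_j}{\|w_j\|},\qquad X^{(j+1)}=Q(w_j^+)X^{(j)}Q(w_j^+).
\end{equation}
The last operation is called deflation. Since $w_j^Tw_j^+\ge\|w_j\|^2$, columns never get shorter. Thus $T_XW$ is well defined and real analytic in $(X,W)$. Also $T_0W=W$, and $T_{cX}(cW)=cT_XW$ for $c>0$.

If we multiply the CCIPCA vectors $v_{t,j}$ of \cite[(2.6)]{CCX} by $t$, their recursion becomes
\[
W_t=T_{A_t}W_{t-1},\qquad w_{t,j}=tv_{t,j}.
\]
The estimated eigenpairs are $\hat\lambda_{t,j}=\|v_{t,j}\|$ and $\hat\eta_{t,j}=v_{t,j}/\|v_{t,j}\|$. The artificial response is
\begin{equation}\label{response}
\tilde y_{t,j}=e_t^Ta_{t,j},\qquad a_{t,j}=\frac{M_t^T\hat\eta_{t,j}}{H\hat\lambda_{t,j}}.
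\end{equation}
This is the last row of the response matrix $\tilde Y_t$ that is defined in \cite[Section 2.1]{CCX} and used in the proof there. Display (2.12) of that paper has an extra factor $1/t$. We treat it as a misprint, since the theorem is false with that factor (Appendix, part 5).

\subsection{The Algorithm of OSSIR}

Fix a threshold $\theta\in[0,\infty]$, gravities $g_t\ge0$ and learning rates $\gamma_t>0$. Start from any coefficients $\hat\beta_{t_0,j}$ and any nonzero vectors $v_{t_0,j}$ computed from the batch, such as the batch eigenvectors used in \cite{CCX}. For each $t>t_0$:
\begin{enumerate}
\item Compute $M_t$, $W_t$ and $\tilde y_{t,1},\dots,\tilde y_{t,d}$.
\item For each $j$, form $\beta_{t,j}^-$ from $\hat\beta_{t-1,j}$ by moving every coordinate of absolute value at most $\theta$ a distance $\gamma_tg_t$ towards zero, stopping at zero.
\item For each $j$, set $\hat\beta_{t,j}=\beta_{t,j}^-+2\gamma_t(\tilde y_{t,j}-x_t^T\beta_{t,j}^-)x_t$.
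\end{enumerate}
The output is $\hat B_t=(\hat\beta_{t,1},\dots,\hat\beta_{t,d})$.

\section{Convergence Properties}

The conditions of \cite{CCX} are the following.
\begin{itemize}
\item[(C1)] $\Sigma$ is finite and positive definite.
\item[(C2)] $0<\lambda_d(\Gamma)\le\lambda_1(\Gamma)\le\kappa\lambda_d(\Gamma)\le\lambda_{\max}(\Sigma)$ for some $\kappa\ge1$.
\item[(C3)] The curve $m(y)$ is sliced stable \cite{LZL18}. That is, there are positive constants $c_1<1<c_2$, $c_3$ and $\vartheta$ such that, whenever all slice probabilities lie in $[c_1/H,c_2/H]$,
\[
\frac1H\sum_h\operatorname{var}\big(\beta^Tm(y)\mid y\in I_h\big)\le c_3H^{-\vartheta}\beta^T\Gamma\beta\qquad\text{for }\beta\in\col(B).
\]
\item[(C4)] The pairs $(x_t,y_t)$ are independent copies of $(x,y)$.
\item[(C5)] Every nonzero eigenvalue of $D$ is simple.
\item[(C6)] $\gamma_t=C/t$ with $C>0$.
\end{itemize}

This list leaves the slicing, the gravity and the law of $x$ unspecified. The proof in \cite{CCX} inherits them from the Lasso-SIR theorem that it invokes \cite[Section 3]{LZL19}. In that theorem there is a large fixed number of equal slices, the penalty is of order $t^{-1/2}$, and $x$ is Gaussian. We use the following weaker forms of these settings.
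\begin{itemize}
\item[(S1)] The slice probabilities lie in $[c_1/H,c_2/H]$, and $H^\vartheta>c_2c_3$.
\item[(S2)] $g_t\to0$.
\item[(S3)] $x$ has a Lebesgue density. Alternatively, $x$ has any law, and an independent perturbation with a density, however small, is added to $W_{t_0}$.
\end{itemize}
Conditions (C3) and (S1) serve only to ensure $\rank D=d$. Some condition on the slices is unavoidable, because $\rank D\le H-1$. Condition (S2) cannot be omitted (Appendix, part 5).

Convergence of subspaces means convergence of their orthogonal projections. The first result corresponds to Theorem 3 of \cite{CCX}.

\begin{theorem}\label{pca}
Assume (C1), (C4), (C5), (S3) and $\rank D=d$. Almost surely $(\hat\lambda_{t,j},\hat\eta_{t,j})\to(\lambda_j,\eta_j)$ for $j=1,\dots,d$, where $\lambda_1,\dots,\lambda_d$ are the positive eigenvalues of $A$ in some order and $\eta_1,\dots,\eta_d$ are corresponding unit eigenvectors. In particular, the span of $\hat\eta_{t,1},\dots,\hat\eta_{t,d}$ converges almost surely to $\col(\Gamma_H)$.
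\end{theorem}

The second is the main theorem, Theorem 4 of \cite{CCX}, with the limit made explicit.

\begin{theorem}\label{main}
Assume (C1)--(C6) in the setting (S1)--(S3). Almost surely
\[
\hat B_t\longrightarrow H^{-1}\Sigma^{-1}(\eta_1,\dots,\eta_d)\qquad\text{and}\qquad\col(\hat B_t)\longrightarrow\col(B).
\]
\end{theorem}

The proof of Theorem \ref{main} uses CCIPCA only through the conclusion of Theorem \ref{pca}. It therefore applies to any other online PCA routine whose eigenpairs converge. Like \cite{CCX}, we prove that convergence only for CCIPCA.

\section{Conclusion}

The consistency of OSSIR follows from the strong law, two deterministic lemmas, and the fact that the CCIPCA state acquires a density after finitely many steps. This fact and the volume comparison replace the step in \cite{CCX} where the random iterates are taken to enter a domain of attraction because the solutions of the ODE do. Our results concern fixed $p$ and give no rate. We make no claim for an unperturbed start when $x$ has no density, a case that also lies outside the Gaussian theorem on which the original proof depends.

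\appendix
\section{}

\begin{flushleft}\textbf{1. One direction of CCIPCA}\end{flushleft}

\begin{lemma}\label{one}
Let $A_t$, $t>n$, be deterministic positive semidefinite matrices converging to a matrix $A\ne0$ whose nonzero eigenvalues are simple. For Lebesgue almost every $w_n\in\R^p$, the solution of
\[
w_t=w_{t-1}+A_tw_{t-1}/\|w_{t-1}\|
\]
satisfies $w_t/t\to\lambda\eta$ for some unit eigenvector $\eta$ of $A$ with eigenvalue $\lambda>0$.
\end{lemma}

\noindent\textbf{Proof:} Put $r_t=\|w_t\|$, $u_t=w_t/r_t$, $\eps_t=\|A_t-A\|$ and $K=\sup_t\|A_t\|$. Then $r_n\le r_t\le r_n+Kt$.

\emph{Every orbit approaches an eigenspace.} Let $\lambda>\lambda'$ be consecutive distinct eigenvalues of $A$, and let $P$ project onto the eigenspaces with eigenvalue at least $\lambda$. From $w_t=(r_{t-1}I+A_t)u_{t-1}$ we get
\[
\|Pw_t\|\ge(r_{t-1}+\lambda)\|Pu_{t-1}\|-\eps_t,\qquad
\|(I-P)w_t\|\le(r_{t-1}+\lambda')\|(I-P)u_{t-1}\|+\eps_t .
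\]
Insert these bounds into $s_t=\|Pw_t\|/(\|Pw_t\|+\|(I-P)w_t\|)$. Since $\|Pu_{t-1}\|+\|(I-P)u_{t-1}\|\ge1$, this gives
\[
s_t-s_{t-1}\ge\frac{(\lambda-\lambda')s_{t-1}(1-s_{t-1})-\eps_t}{r_{t-1}+\lambda s_{t-1}+\lambda'(1-s_{t-1})}.
\]
Suppose $\limsup s_t>\delta$, where $0<\delta<1/3$. For large $t$, a step from $[\delta,1-\delta]$ increases $s_t$ by at least a positive constant times $1/t$, and no step decreases it by more than $\delta$. So $s_t$ eventually passes $1-\delta$ and then stays above $1-2\delta$. As $\delta$ can be arbitrarily small, $s_t$ tends to $0$ or to $1$.

This holds for each of the nested projections $P$, so $u_t$ approaches a single eigenspace. If its eigenvalue $\lambda$ is positive, then $u_t$ approaches a pair $\{\eta,-\eta\}$. Since $u_t^Tu_{t-1}>0$, it converges to one of them, say $\eta$. Then $w_t-w_{t-1}\to\lambda\eta$, and so $w_t/t\to\lambda\eta$.

\emph{Almost no orbit approaches the null space.} Each step $w_{t-1}\mapsto w_t$ is injective. Indeed, $u_{t-1}=(r_{t-1}I+A_t)^{-1}w_t$, and the norm of $(rI+A_t)^{-1}w_t$ is strictly decreasing in $r>0$. So $w_t$ determines $r_{t-1}$ and then $u_{t-1}$. With $Q=Q(w_{t-1})$, the Jacobian determinant of the step is
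\[
\det\Big(I+\frac{A_tQ}{r_{t-1}}\Big)=\det\Big(I+\frac{QA_tQ}{r_{t-1}}\Big)\ge1+\frac{\tr A_t-u_{t-1}^TA_tu_{t-1}}{r_{t-1}}\ge1 .
\]
Let $J_t$ be the Jacobian determinant of $w_n\mapsto w_t$. If $Au_t\to0$, then $w_t-w_{t-1}\to0$, so $r_t=o(t)$, while the last numerator tends to $\tr A>0$. The factors of $J_t$ then eventually exceed $1+(p+1)/t$, and $J_t/t^p\to\infty$.

On the other hand, $w_n\mapsto w_t$ maps $\{0<\|w_n\|\le R\}$ injectively into a ball of radius $R+Kt$. Therefore
\[
\int_{0<\|w_n\|\le R}J_t\,dw_n=O(t^p).
\]
By Fatou's lemma, $J_t/t^p\to\infty$ only on a null set. \qed

\begin{flushleft}\textbf{2. A linear recursion}\end{flushleft}

Let $\gamma_t>0$, $\gamma_t\to0$ and $\sum\gamma_t=\infty$. Say that $z_t$ \emph{averages to} $z$ if $\sum_{n<t\le n'}\gamma_t(z_t-z)\to0$ as $n\to\infty$, uniformly over $n'$ with $\sum_{n<t\le n'}\gamma_t\le1$.

For $\gamma_t=C/t$ this holds whenever the sample means $\bar z_t$ tend to $z$. To see this, take $z=0$. The identity $z_t/t=\bar z_t-\bar z_{t-1}+\bar z_{t-1}/t$ bounds the norm of the sum by $(2C+1)\sup_{t\ge n}\|\bar z_t\|$.

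\begin{lemma}\label{linear}
Suppose that $G_t$, $\|G_t\|$ and $z_t$ average to $G$, $K$ and $z$, where $G$ is symmetric positive definite. Then every solution of $b_t=(I-\gamma_tG_t)b_{t-1}+\gamma_tz_t$ converges to $G^{-1}z$.
\end{lemma}

\noindent\textbf{Proof:} Subtracting $G^{-1}z$ from $b_t$ reduces the claim to $z=0$. Let $\mu=\lambda_{\min}(G)$, so that $\mu\le\|G\|\le K$. Fix $0<\delta<\min\{1,\mu/(6K^2)\}$, and cut time into consecutive blocks $(n,n']$ on which $\sum\gamma_t=\delta+o(1)$.

Put $\omega=\max_{n\le t\le n'}\|b_t-b_n\|$. Summing the recursion gives $\omega\le(K\delta+o(1))(\|b_n\|+\omega)+o(1)$. Hence $\omega\le2K\delta\|b_n\|+o(1)$ on late blocks. Summing over the whole block then gives
\[
\|b_{n'}\|\le\big(\|I-\delta G\|+o(1)\big)\|b_n\|+(K\delta+o(1))\omega+o(1)
\le\big(1-\mu\delta+2K^2\delta^2+o(1)\big)\|b_n\|+o(1).
\]
The factor is eventually at most $1-\mu\delta/2$. So $b_n\to0$ along the block endpoints, and then $\omega\to0$. \qed

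\begin{flushleft}\textbf{3. Proof of Theorem \ref{pca}}\end{flushleft}

The next lemma lets us pass from almost every start to the actual start of the algorithm.

\begin{lemma}\label{density}
Suppose that $x$ has a density. Conditionally on the batch and on all the labels, there is almost surely a time $n$ at which $(S_n,W_n)$ has a joint density.
\end{lemma}

\noindent\textbf{Proof:} Let $N=d(d+1)/2$.

\emph{Rank-one inputs move the state in every direction.} We claim that, for any $W$ with nonzero columns, the map
\[
\Phi(\xi_1,\dots,\xi_N)=T_{\xi_N\xi_N^T}\cdots T_{\xi_1\xi_1^T}W
\]
has a surjective differential at some point. By homogeneity we may replace $W$ by $\eps W$ with $\eps>0$ small.

Let $u_j=w_j/\|w_j\|$. Choose $F=(f_1,\dots,f_d)$ with orthonormal columns and $f_j^Tu_j>0$; a generic frame will do after changes of sign. Let $Z=(z_1,\dots,z_d)$ range near $F$ over the manifold defined by the equations $z_i^Tz_k=0$, $i<k$. For $j\le d$ take $\xi_j=z_j/(z_j^Tu_j)^{1/2}$, so that $\xi_j\xi_j^Tu_j=z_j$. Write $O(\eps^l)$ for $\eps^l$ times a smooth function of $(\eps,Z)$ near $(0,F)$. After $k\le d$ steps, column $j$ equals
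\[
z_j+O(\eps)\quad(j\le k),\qquad\qquad\eps w_j+O(\eps^2)\quad(j>k).
\]
This follows by induction on $k$, since deflating $\xi_k\xi_k^T$ amounts to projecting $\xi_k$ off the updated columns in turn. That vector has inner product $O(\eps)$ with each of the first $k-1$ columns, so it changes them by $O(\eps)$ and remains $\xi_k+O(\eps)$. It then turns column $k$ into $z_k+O(\eps)$. The next deflation leaves a vector $O(\eps)$, which changes the later columns by $O(\eps^2)$.

For the remaining $d(d-1)/2$ vectors take $\sqrt{s_{ik}}\,(f_i+f_k)$, $i<k$. Their inputs are linear in $s$. So the final state extends to a smooth function $\Psi(\eps,Z,s)$ near $(0,F,0)$, with $\Psi(0,Z,0)=Z$. By \eqref{step}, the derivative $\partial\Psi/\partial s_{ik}$ at $(0,F,0)$ has $i$th column $f_i+f_k$, $k$th column $f_k$, and all other columns zero. It changes $z_i^Tz_k$ at unit rate and the other defining equations at rate zero. Thus the $Z$-derivatives span the tangent space of the manifold, and the $s$-derivatives span a complement. Surjectivity persists for small positive $\eps$ and $s_{ik}$, where $\Psi$ factors smoothly through $\Phi$. This proves the claim.

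\emph{The data can produce these inputs.} Almost surely there are times $t_0<n_0<n$, depending only on the labels, with two properties: every label occurs in $(t_0,n_0]$, and $(n_0,n]$ contains $N$ disjoint pairs $\{t,t+1\}$ with $e_t=e_{t+1}$. Consider the real analytic map
\[
\Theta:(x_t)_{t_0<t\le n}\longmapsto(S_n,W_n),
\]
defined on all of $\R^{p(n-t_0)}$. Its first component is affine and surjective.

Choose the covariates in $(t_0,n_0]$ so that $S_{n_0}=0$. On the $k$th pair put $x_t=\zeta_k$ and $x_{t+1}=-\zeta_k$, and put $x_t=0$ at the other times in $(n_0,n]$. Then $S_t=0$ and $A_t=0$ throughout $(n_0,n]$, except at the first time of each pair. There \eqref{kernel} gives
\[
A_t=t^{-2}\|e_t-\bar e_t\|^2\,\zeta_k\zeta_k^T .
\]
The coefficient is positive, because all $H\ge2$ labels have already occurred. Hence, as the $\zeta_k$ vary, $S_n$ stays zero and $W_n$ is the map $\Phi$ started from $W_{n_0}$, with rescaled arguments. By the claim, $\Theta$ has a surjective differential somewhere.

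Some maximal minor of its Jacobian matrix is therefore a nonzero analytic function, and so is nonzero almost everywhere. Thus $\Theta$ is a submersion almost everywhere, and preimages of null sets are null. Under our conditioning the $x_t$, $t>t_0$, are independent and have densities. Hence $(S_n,W_n)$ has a density. \qed

\medskip
We now prove the theorem. First fix $n$ and a deterministic sequence of positive semidefinite matrices $A_t\to A$. We show by induction on $j\le d$ that, for almost every $W_n$, the first $j$ columns of $W_t/t$ converge to $\lambda_1\eta_1,\dots,\lambda_j\eta_j$, where the $\eta_i$ are orthonormal eigenvectors of $A$ with eigenvalues $\lambda_i>0$. Given this for $j-1$, the deflated inputs satisfy
\[
A_t^{(j)}\longrightarrow A-\sum_{i<j}\lambda_i\eta_i\eta_i^T,
\]
and they depend only on the first $j-1$ columns of $W_n$. The nonzero eigenpairs of the limit are the remaining $d-j+1$ nonzero eigenpairs of $A$. Lemma \ref{one} and Fubini's theorem complete the induction.

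For the actual data, $A_t\to A$ almost surely by the strong law. Suppose that $x$ has a density, and condition as in Lemma \ref{density}. The sequence $(A_t)_{t>n}$ is a function of $S_n$ and $(x_t)_{t>n}$, and the latter is independent of $(S_n,W_n)$. So $W_n$ has a density given $(A_t)_{t>n}$, and it almost surely misses the null set determined by that sequence. Under the alternative in (S3), the same is immediate with $n=t_0$. Thus $v_{t,j}\to\lambda_j\eta_j$ almost surely for every $j$, which is the assertion. \qed

\begin{flushleft}\textbf{4. Proof of Theorem \ref{main}}\end{flushleft}

We first check that $\col(M)=\Sigma\col(B)$. Since $M=E(m(y)e^T)$, identity \eqref{sir} gives $\col(M)\subset\Sigma\col(B)$. Suppose that $\beta\in\col(B)$ and $M^T\beta=0$. Then $\beta^Tm(y)$ has mean zero on each slice, so (C3) gives
\[
\beta^T\Gamma\beta=\sum_hP(y\in I_h)\operatorname{var}\big(\beta^Tm(y)\mid y\in I_h\big)\le c_2c_3H^{-\vartheta}\beta^T\Gamma\beta .
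\]
By (S1), $\Gamma\beta=0$. By \eqref{sir}, $\beta$ is then orthogonal to $\Sigma\beta$, so $\beta=0$. Hence $\rank M=d$, the two spaces are equal, and Theorem \ref{pca} applies.

Fix $j$ and drop it from the notation. Work on the almost sure event where the conclusion of Theorem \ref{pca} holds and the sample means of $x_te_t^T$ and $x_tx_t^T$ converge to $M$ and $\Sigma$. By \eqref{response},
\[
a_t\to a=\frac{M^T\eta}{H\lambda},\qquad Ma=\frac{\eta}{H}.
\]
The truncation can be written as $\beta_t^-=\hat\beta_{t-1}+\gamma_t\tau_t$, where $\|\tau_t\|\le\sqrt p\,g_t\to0$. With $G_t=2x_tx_t^T$, the algorithm becomes
\[
\hat\beta_t=(I-\gamma_tG_t)\hat\beta_{t-1}+\gamma_tz_t,\qquad z_t=2x_te_t^Ta_t+(I-\gamma_tG_t)\tau_t .
\]
Here $G_t$ and $\|G_t\|$ average to $2\Sigma$ and $2\tr\Sigma$. Also $\|z_t-2x_te_t^Ta\|=o(1)(1+\|x_t\|^2)$, so $z_t$ averages to $2Ma=2\eta/H$. Lemma \ref{linear} gives $\hat\beta_t\to H^{-1}\Sigma^{-1}\eta$.

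The limit of $\hat B_t$ thus has rank $d$ and column space $\Sigma^{-1}\col(M)=\col(B)$. The projection onto the column space is continuous at a matrix of full column rank, which finishes the proof. \qed

\begin{flushleft}\textbf{5. Remarks on the normalization and the tuning}\end{flushleft}

These remarks are not used in the proofs. In the first two, $d=1<p$ and $\gamma_t=C/t$.

\emph{The extra factor $1/t$.} Suppose that the response is $\tilde y_t/t$, that $g_t=0$, and that $2\Sigma-I/C$ is positive definite. Then $b_t=t\hat\beta_t$ satisfies the recursion of Lemma \ref{linear} with $G_t=\frac t{t-1}(2x_tx_t^T-I/C)$ and $z_t=2x_t\tilde y_t$. Its limit is a nonzero multiple of $(2\Sigma-I/C)^{-1}\eta$. This is parallel to the true direction $\Sigma^{-1}\eta$ only if $\eta$ is an eigenvector of $\Sigma$.

\emph{Constant gravity.} Let $x$ be uniform on a ball and let $\theta=\infty$. There is a constant $L$, independent of the gravity, such that almost surely the gradient step eventually lengthens the coefficient vector by at most $L\gamma_t$. With $g_t=2L$, truncation either annihilates the vector or shortens it by at least $2L\gamma_t$. Hence $\beta_t^-=0$ for all large $t$. Then $\hat\beta_t$ is a multiple of $x_t$, and its span does not converge to $\col(B)$.

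\emph{Slower learning rates.} A rate of order $t^{-1/2}$ is also mentioned in \cite{CCX}. Theorem \ref{main} holds for $\gamma_t=Ct^{-\alpha}$, $0<\alpha<1$, if $x$ has moments of all orders. Indeed, (C6) was used only to show that $x_te_t^T$ and $x_tx_t^T$ average to their means. By the Burkholder--Davis--Gundy inequality, the largest centered sum over the windows $(n,n']$ in part 2 has $2k$th moment $O((\sum\gamma_t^2)^k)=O(\gamma_n^k)$. This is summable in $n$ when $k\alpha>1$, so these maxima tend to zero almost surely.

\end{document}
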